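# Distributed Positive Linear Programming with Õ(ε^{-1/2}) Average Communication per Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much distributed agents must communicate in order to solve a positive linear program when each agent knows only its own row or column. Bartal, Byers, and Raz showed that a polylogarithmic number of rounds suffices for a $(1+\epsilon)$ approximation. For sparse programs with $N$ nonzero coefficients, the best later methods lead to $\tilde O(N/\epsilon)$ bits in total, whether they iterate on the matrix or collect the input at local leaders.

We give a randomized algorithm that sends $\tilde O\big(N+\sqrt{N\min(m,n)/\epsilon}\big)$ bits for a program with $m$ constraints and $n$ variables, each coefficient being a floating-point number of logarithmic length. This is at most $\tilde O(N/\sqrt\epsilon)$, and it is $\tilde O(N)$ when $\epsilon\ge\min(m,n)/N$. With high probability the output is a feasible primal and dual pair whose values are within a factor $1+\epsilon$. The agents need to know only $\epsilon$ and a polynomial upper bound on $N$. If long messages are allowed, the algorithm takes $\tilde O(1/\epsilon)$ rounds, which is optimal up to logarithmic factors. With messages of logarithmic size the communication bound is unchanged. The number of rounds is then polynomial in $N/\epsilon$ in general, and polynomial in $\log N$ and $1/\epsilon$ on networks of known polynomial growth.

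**Key words.** linear programming, approximation algorithm, primal-dual, communication complexity, flow control

**AMS subject classifications.** 68W15, 68W20, 68W25

## 1. Introduction

A distributed algorithm is charged both for the time it takes and for the traffic it generates. The two are often treated as one, because an iterative method uses every link in every round. They can differ, however: information may have to travel a long way even though little of it has to travel at all. We show that they do differ for positive linear programming.

Flow control is the standard example. Connections with fixed routes compete for the capacities of routers, and the aim is to maximize the total benefit. This is a *positive linear program* (LP), with one variable per connection and one constraint per router. The control traffic that computes the rates uses the network it is meant to allocate, so its volume matters.

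Papadimitriou and Yannakakis [19] asked how well agents can solve such programs without communicating. Bartal, Byers, and Raz [4] let an agent exchange short messages with the agents on the other side of its nonzero coefficients, and asked how the quality of the solution improves with the amount of communication. Building on Luby and Nisan [15], they obtained a $(1+\epsilon)$ approximation in $\tilde O(\epsilon^{-4})$ rounds, with a logarithmic dependence on the range of the coefficients. The network has one link for each of the $N$ nonzero coefficients, so their algorithm sends $\tilde O(N/\epsilon^4)$ messages. Throughout, $\tilde O$ hides powers of $\log(N/\epsilon)$.

Later work follows two lines. The first improves the iteration. Awerbuch and Khandekar [2] made it stateless, and the number of iterations fell to $\tilde O(\epsilon^{-2})$ [1, 16, 8]. Recently Diakonikolas and Kornowski [7] reached $\tilde O(1/\epsilon)$ matrix-vector products. They also proved that a deterministic algorithm using only such products needs $\Omega(\epsilon^{-1}\log(1/\epsilon))$ of them. Carried out on the network, a product uses every link, so this line leads to $\tilde O(N/\epsilon)$ bits. Sampling saves work on dense programs [11], but the resulting bound $\tilde O(N+(m+n)/\epsilon^2)$ does not help on sparse ones. Matrix games can be solved with $\tilde O(\epsilon^{-2/3})$ products [10], but only up to an additive error proportional to the largest entry.

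The second line allows long messages. Kuhn, Moscibroda, and Wattenhofer [12] decompose the network into clusters of radius $O(\log N/\epsilon)$ and solve each cluster at a leader. This takes $O(\log N/\epsilon)$ rounds. Every coefficient may travel the whole radius, so the cost is again $\tilde O(N/\epsilon)$ bits. Message complexity has also been studied for integral graph problems [9]. We know of no earlier bound for general positive LPs whose dependence on $1/\epsilon$ is sublinear on sparse inputs.

Our algorithm sends $\tilde O(N+\sqrt{Nd/\epsilon})$ bits, where $d=\min(m,n)$. Compared with $N/\epsilon$, this saves a factor of at least $\epsilon^{-1/2}$ on every shape of matrix, up to logarithmic factors. When connections outnumber routers by a factor $1/\epsilon$, the total is nearly linear in the size of the input.

The algorithm collects the input at the *hubs* of random clusters of radius about $r$, which costs $\tilde O(Nr)$. The hubs then bargain, by means of prices, over the constraints that they share. About $d/r$ constraints are shared, and their prices travel a distance of about $r$, so an iteration costs $\tilde O(d)$. The main point is that $\tilde O(1/(\epsilon r))$ iterations suffice. A shared constraint can be tightened by the large margin $\delta=\epsilon r$, because in expectation only an $O(1/r)$ fraction of an optimal solution touches such constraints. We give a width-independent price iteration that absorbs its errors in this margin after $\tilde O(1/\delta)$ steps, and that loses only in proportion to the part of the solution on the boundary. Balancing $Nr$ against $d/(\epsilon r)$ gives the bound.

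Several ingredients are borrowed. Pricing shared capacities is classical in flow control [14]. Our iteration is a primal-dual proximal method in the manner of Chambolle and Pock [6], with optimistic price updates [20]. Each constraint finds its own step size by doubling, an idea related to parameter-free optimization [5]. The initial price scale is essentially the local estimate used in [4, section 3.2]. The clusters come from the random shifts of Miller, Peng, and Xu [18, 17], and the final localization uses sparse covers [3] and a Lipschitz partition of unity [13].

The result has a price. Unlike the algorithm of [4], ours is randomized, and its hubs solve convex programs. On an arbitrary network it is fast only if a link may carry a long message in one round.

Section 2 states the results and analyzes the price iteration for a fixed partition. Section 3 describes the distributed model and the implementation. Section 4 lists open problems.

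## 2. A price algorithm for partitioned programs

Let $A=(a_{ij})$ be a nonnegative $m\times n$ matrix with $N$ nonzero entries and no zero row or column. Write $|v|$ for the sum of the coordinates of $v$. The programs are

$$
\text{PRIMAL: }\ \max\{|y| : Ay\le \mathbf 1,\ y\ge0\},\qquad
\text{DUAL: }\ \min\{|x| : A^{T}x\ge \mathbf 1,\ x\ge0\}.
$$

Their common value is OPT. Put $J_i=\{j:a_{ij}>0\}$, $I_j=\{i:a_{ij}>0\}$, and $d=\min(m,n)$.

The agents know an integer $\hat N$ with $N\le \hat N\le(2N)^{O(1)}$. Let $\Lambda=\lceil\log_2(\hat N/\epsilon)\rceil$. A *word* has $O(\Lambda)$ bits. We assume that each coefficient is a binary floating-point number, mantissa and exponent included, that fits in a word. This permits coefficients that are exponentially far apart. In the proofs we assume $\epsilon\le1/64$, so that $\Lambda\ge6$.

### 2.1. Overview of results

There is an agent for each row and each column, and a link for each nonzero coefficient. Section 3 gives the model in full.

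**THEOREM 1.** *For every $0<\epsilon\le1$ and every constant $c$, there is a randomized distributed algorithm that takes $O(\Lambda^3/\epsilon)$ rounds and sends*

$$O\Big(\Lambda^5\big(N+\sqrt{Nd/\epsilon}\,\big)\Big)$$

*words in total, where a single message may contain many words. With probability at least $1-\hat N^{-c}$, it outputs a primal feasible $y$ and a dual feasible $x$ with $|x|\le(1+\epsilon)|y|$. The agents know only $\epsilon$ and $\hat N$ in advance, and their computations take time polynomial in $N/\epsilon$.*

The next corollary concerns messages of fixed size, as in [4]. In it, $c_0$ is a constant that depends only on $c$.

**COROLLARY 2.** *Suppose that a link carries one word per round. Suppose also that the agents know a number $B$ such that, for every agent, at most $B$ links have an endpoint within distance $c_0\Lambda/\sqrt\epsilon$ of it. Then the communication and approximation guarantees of Theorem 1 hold, with $O(\Lambda^5B/\epsilon)$ rounds.*

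The choice $B=\hat N$ is always valid. If balls of radius $t$ are known to meet at most $(t\log N)^{O(1)}$ links, the number of rounds is polynomial in $\log N$ and $1/\epsilon$.

We want to put prices on whichever side of the matrix is smaller. For a sign $\sigma\in\{+1,-1\}$, consider

$$
\begin{aligned}
(P_\sigma)\quad&\max\ \sigma|y| &&\text{subject to } y\ge0,\ \ \sigma\big((Ay)_i-1\big)\le0\ \ \forall i,\\
(D_\sigma)\quad&\min\ \sigma|x| &&\text{subject to } x\ge0,\ \ \sigma\big((A^Tx)_j-1\big)\ge0\ \ \forall j.
\end{aligned}
$$

For $\sigma=+1$ these are PRIMAL and DUAL. If we transpose the matrix and take $\sigma=-1$, they are DUAL and PRIMAL. In both cases the optimal value is $\sigma\,\mathrm{OPT}$.

Fix a partition of the columns into *groups*. Each group has a *hub* that knows its columns. Let $k_i$ be the number of groups that meet $J_i$. Row $i$ is *private* if $k_i=1$ and *shared* otherwise. A *boundary column* is one with a nonzero entry in a shared row. Fix an optimal solution $y^*$ of $(P_\sigma)$, and let $Y_\partial$ be the sum of $y^*_j$ over the boundary columns.

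**THEOREM 3.** *Let $\delta\in[\epsilon,1/2]$ be a power of two, and let $\max_i k_i\le K\le2^\Lambda$. After $T=\lceil100K\Lambda/\delta\rceil$ iterations, the algorithm of section 2.2 produces feasible solutions $\bar y$ of $(P_\sigma)$ and $x$ of $(D_\sigma)$ with*

$$\sigma(|x|-|\bar y|)\le2\delta Y_\partial+2\epsilon\,\mathrm{OPT}.$$

*In an iteration, each shared row exchanges $O(1)$ words with each of its $k_i$ hubs, and nothing else is sent.*

### 2.2. Description of the algorithm

Let $S_C$ be the set of shared rows that meet group $C$. For an *allocation* $b_C\in[0,2]^{S_C}$, define $V_C(b_C)$ as the maximum of $\sigma\sum_{j\in C}y_j$ over $y\ge0$ subject to

$$
\sigma\Big(\sum_{j\in C}a_{ij}y_j-1\Big)\le0\ \ (i\text{ private, meeting }C),\qquad
\sigma\Big(\sum_{j\in C}a_{ij}y_j-b_{iC}\Big)\le0\ \ (i\in S_C).
$$

This program is feasible and bounded for both signs. Hence $V_C$ is finite, concave, and piecewise linear. Write $b=(b_C)_C$ and $V(b)=\sum_CV_C(b_C)$. Let $b_i\in[0,2]^{k_i}$ be the vector of allocations of row $i$. The *excess* of a shared row is

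$$g_i(b)=\sigma\Big(\sum_Cb_{iC}-1\Big)+\delta .$$

It depends only on $b_i$, and it is at most $2k_i$.

Each shared row also has a scale $\nu_i$. Let $M_j=\max_i a_{ij}$. For $\sigma=+1$, $\nu_i$ is the largest power of two that is at most $\max_{j\in J_i}1/M_j$. For $\sigma=-1$, it is the largest power of two that is at most $1/\max_ja_{ij}$.

Let $\gamma$ be the largest power of two that is at most $1/(20T)$, and write $u^+=\max(u,0)$.

> **Initialization.** Each shared row sets $W_i=2^{-2\Lambda}\nu_i$, $p_i=0$, and $b_i^0=0$.
>
> **Iteration** $t=1,\dots,T$.
>
> 1. Each shared row sends its hubs $k_i$, $W_i$, and the price $x_i^t=W_i\big(p_i+g_i(b^{t-1})\big)^+$.
> 2. Hub $C$ finds the maximizer $\hat b^t_C$, over $[0,2]^{S_C}$, of
> $$V_C(b_C)-\sum_{i\in S_C}\Big[\sigma x_i^tb_{iC}+\frac{k_iW_i}2\big(b_{iC}-b_{iC}^{t-1}\big)^2\Big].$$
> It stores a solution $y^t_C$ that attains $V_C(\hat b_C^t)$. It rounds each $\hat b^t_{iC}$ down to a multiple $b^t_{iC}$ of $\gamma$ and reports this number to row $i$.
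> 3. Each shared row sets $p_i\leftarrow\big(p_i+g_i(b^t)\big)^+$.
> 4. If $p_i\ge3k_i$, the row sets $p_i\leftarrow0$ and $W_i\leftarrow2W_i$.

**Fig. 1.** *The price iteration.*

The first output is $\bar y=\frac1T\sum_ty^t$.

For the second output, let $\bar x_i=\frac1T\sum_tx_i^t$ for each shared row. Hub $C$ solves the linear program

$$U_C=\max_{b_C\in[0,2]^{S_C}}\Big\{V_C(b_C)-\sigma\sum_{i\in S_C}\bar x_ib_{iC}\Big\}.$$

Dualize the constraints that define $V_C$, keeping $y\ge0$ and the box for $b_C$. Linear programming duality gives multipliers $\pi_{iC}\ge0$, one for each row meeting $C$, such that

$$
\sigma\Big(\sum_ia_{ij}\pi_{iC}-1\Big)\ge0\ \ (j\in C),\qquad
U_C=\sigma\sum_{i\text{ private}}\pi_{iC}+2\sum_{i\in S_C}\big(\sigma(\pi_{iC}-\bar x_i)\big)^+. \tag{1}
$$

Every row, private or shared, outputs the number $x_i$ defined by $\sigma x_i=\max_C\sigma\pi_{iC}$.

### 2.3. Analysis of the algorithm

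**FACT 4.** *For every shared row, $\nu_i\le\mathrm{OPT}$.*

*Proof.* If $\sigma=+1$, the vector whose only nonzero coordinate is $y_j=1/M_j$ is feasible. If $\sigma=-1$, every feasible $y$ covers row $i$, so $|y|\ge1/\max_ja_{ij}$. □

For a shared row $i$ and a vector $z\in[0,2]^{k_i}$, define the potential

$$\Phi_i^t(z)=\frac{W_i}2\Big(p_i^2+k_i\|z-b_i^t\|^2+k_i^2\big(1-t/T\big)\Big).$$

Here $W_i$ and $p_i$ have their values at the end of iteration $t$, and the norm is Euclidean. Let $\Phi_i^{t-}(z)$ be the same expression evaluated between steps 3 and 4. With the weight $W_i$ used in step 2 of iteration $t$, define

$$\Delta_i^t(z)=\frac{k_iW_i}2\Big(\|z-b_i^{t-1}\|^2-\|z-\hat b_i^t\|^2-\|\hat b_i^t-b_i^{t-1}\|^2\Big).$$

The next lemma shows that the stored excess $p_i$ pays for each doubling of the weight.

**LEMMA 5.** *For all $i$, $t$, and $z$,*

$$\Delta_i^t(z)-x_i^tg_i(\hat b^t)\le\Phi_i^{t-1}(z)-\Phi_i^{t-}(z)\qquad\text{and}\qquad\Phi_i^t(z)\le\Phi_i^{t-}(z).$$

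*Proof.* Drop the index $i$. Let $p$ and $p'$ be the values before and after step 3, and put $g=g(b^t)$ and $g'=g(b^{t-1})$.

The function $\psi(u)=(u^+)^2/2$ is convex with a 1-Lipschitz derivative, and $\xi=\psi'(p+g')$ equals $x^t/W$. Therefore

$$\psi(p+g)\le\psi(p+g')+\xi(g-g')+\tfrac12(g-g')^2,\qquad \psi(p)\ge\psi(p+g')-\xi g'.$$

Subtract these inequalities and use $(g-g')^2\le k\|b^t-b^{t-1}\|^2$. This gives

$$-x^tg\le\frac W2\Big(p^2-p'^2+k\|b^t-b^{t-1}\|^2\Big). \tag{2}$$

Next we account for rounding. Since $p<3k$ and $g'\le2k$, we have $x^t\le5kW$. Replacing $\hat b^t$ by $b^t$ thus changes $x^tg(\hat b^t)$ by at most $5k^2W\gamma$. It changes each of $2k$ squares in $\Delta^t(z)$ by at most $4\gamma$, so it changes $\Delta^t(z)$ by at most $4k^2W\gamma$. Together with (2),

$$\Delta^t(z)-x^tg(\hat b^t)\le\frac W2\Big(p^2-p'^2+k\|z-b^{t-1}\|^2-k\|z-b^t\|^2\Big)+9k^2W\gamma .$$

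As $9\gamma\le1/(2T)$, the first inequality follows.

If step 4 doubles $W$, the potential changes by

$$\frac W2\Big(k\|z-b^t\|^2+k^2(1-t/T)-p'^2\Big)\le\frac W2\big(4k^2+k^2-9k^2\big)<0 .$$

Otherwise step 4 leaves the potential unchanged. □

The objective in step 2 is a concave function minus a separable quadratic. Optimality of $\hat b_C^t$ therefore gives, for every allocation $b_C$,

$$
\begin{aligned}
&V_C(b_C)-V_C(\hat b_C^t)-\sigma\sum_{i\in S_C}x_i^t\big(b_{iC}-\hat b_{iC}^t\big)\\
&\quad\le\sum_{i\in S_C}\frac{k_iW_i}2\Big[(b_{iC}-b_{iC}^{t-1})^2-(b_{iC}-\hat b_{iC}^t)^2-(\hat b_{iC}^t-b_{iC}^{t-1})^2\Big].
\end{aligned}
\tag{3}
$$

Summing over the groups, we get for every $b$

$$V(b)-V(\hat b^t)-\sum_ix_i^tg_i(b)\le\sum_i\Big[\Delta_i^t(b_i)-x_i^tg_i(\hat b^t)\Big]. \tag{4}$$

The sums run over the shared rows. Note that $\Delta_i^t(b_i)=0$ whenever $b_i=\hat b_i^t$.

**LEMMA 6.** *For every allocation $b$,*

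$$V(b)-\sum_i\bar x_ig_i(b)\le\sigma|\bar y|+\epsilon\,\mathrm{OPT}.$$

*Proof.* Apply Lemma 5 to the right side of (4), and average over $t$. The potentials telescope and are nonnegative. The average of $V(\hat b^t)$ is $\sigma|\bar y|$. By Fact 4 and $\sum_ik_i\le N\le\epsilon2^\Lambda$,

$$\sum_i\Phi_i^0(b_i)\le\tfrac52\sum_ik_i^2\,2^{-2\Lambda}\nu_i\le\tfrac52\epsilon^2\,\mathrm{OPT}\le\epsilon\,\mathrm{OPT}.\qquad\square$$

### 2.4. Feasibility

An *epoch* of a row is a maximal sequence of iterations that use the same weight $W_i$. We bound the number of epochs by an argument local to the row. This is why the range of the coefficients does not enter the running time.

**CLAIM 7.** *Every shared row has at most $9\Lambda$ epochs.*

*Proof.* Fix a shared row $i$ and let $\Gamma=2^{\Lambda+2}\nu_i$. We first find a vector $z$ with excess $\delta-1\le0$ such that replacing $\hat b_i^t$ by $z$ lowers $V(\hat b^t)$ by at most $\Gamma$, for every $t$.

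If $\sigma=+1$, take $z=0$. Setting $y_j^t=0$ for all $j\in J_i$ makes the stored solutions feasible for the new allocation. Every load in a hub's program is at most 2, so $y^t_j\le2/M_j<4\nu_i$ for $j\in J_i$. The loss is at most $4N\nu_i\le\Gamma$.

If $\sigma=-1$, choose a column $j$ that maximizes $a_{ij}$. Take $z_C=2$ for the group of $j$ and $z_C=0$ for the other groups. Raising $y_j^t$ by $2/a_{ij}$ restores feasibility. The loss is at most $4\nu_i\le\Gamma$.

Now apply (4) to the allocation that agrees with $\hat b^t$ except that $b_i=z$. The terms of all other rows cancel. Since $x_i^t\ge0$ and $z$ has nonpositive excess, Lemma 5 gives

$$\Phi_i^{t-}(z)\le\Phi_i^{t-1}(z)+\Gamma .$$

Consider an epoch with $W_i\ge T\Gamma$. It starts with $p_i=0$, so it starts with potential at most $\frac52k_i^2W_i$. After every step 3 of this epoch we then have

$$\tfrac12W_ip_i^2\le\tfrac52k_i^2W_i+T\Gamma,$$

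and hence $p_i^2\le5k_i^2+2<9k_i^2$. So the weight never doubles again.

Finally, $T\le101\Lambda2^{2\Lambda}\le2^{5\Lambda}$, which gives $T\Gamma\le2^{6\Lambda+2}\nu_i$. The weight starts at $2^{-2\Lambda}\nu_i$, so it doubles at most $8\Lambda+2$ times. There are at most $8\Lambda+3\le9\Lambda$ epochs. □

**CLAIM 8 (feasibility).** *The vector $\bar y$ is feasible for $(P_\sigma)$, and $x$ is feasible for $(D_\sigma)$.*

*Proof.* Every $y^t$ satisfies the private rows.

For a shared row, step 3 raises $p_i$ by at least $g_i(b^t)$. An epoch starts with $p_i=0$, and $p_i$ never exceeds $3k_i+2k_i$. So the excesses $g_i(b^t)$ of one epoch sum to at most $5K$. By Claim 7,

$$\frac1T\sum_tg_i(\hat b^t)\le\frac{45K\Lambda}T+K\gamma\le\delta .$$

The constraints defining the $V_C$ give $\sigma((Ay^t)_i-1)\le g_i(\hat b^t)-\delta$. Averaging over $t$ shows that $\bar y$ satisfies row $i$.

For $x$, we have $x\ge0$ and $\sigma x_i\ge\sigma\pi_{iC}$. The constraint of each column $j\in C$ therefore follows from (1). □

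### 2.5. Proof of the approximation bound

Write $|\bar x|$ for the sum of the average prices of the shared rows. We use Lemma 6 twice.

**LEMMA 9.** *We have $\delta|\bar x|\le2\delta Y_\partial+\epsilon\,\mathrm{OPT}$ and $\sigma(|x|-|\bar y|)\le\delta|\bar x|+\epsilon\,\mathrm{OPT}$.*

*Proof.* Let $y'_j=(1-2\sigma\delta)y_j^*$ on boundary columns and $y_j'=y_j^*$ elsewhere. Then $y'$ satisfies the private rows, and $\sigma|y'|=\sigma\,\mathrm{OPT}-2\delta Y_\partial$. Put

$$b_{iC}=\min\Big\{2,\sum_{j\in C}a_{ij}y'_j\Big\}.$$

If $\sigma=+1$, the minimum is always attained by the sum, and $\sum_Cb_{iC}\le1-2\delta$. If $\sigma=-1$, then $(Ay')_i\ge1+2\delta$ and $1+2\delta\le2$, so $\sum_Cb_{iC}\ge1+2\delta$. In both cases $g_i(b)\le-\delta$ for every shared row, and $V(b)\ge\sigma|y'|$. Lemma 6 and the feasibility of $\bar y$ give

$$\sigma\,\mathrm{OPT}-2\delta Y_\partial+\delta|\bar x|\le\sigma|\bar y|+\epsilon\,\mathrm{OPT}\le\sigma\,\mathrm{OPT}+\epsilon\,\mathrm{OPT}.$$

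This is the first inequality.

For the second, apply Lemma 6 to allocations that attain the values $U_C$:

$$\sum_CU_C+(\sigma-\delta)|\bar x|\le\sigma|\bar y|+\epsilon\,\mathrm{OPT}.$$

Each shared row satisfies $\sigma x_i\le\sigma\bar x_i+\sum_C(\sigma(\pi_{iC}-\bar x_i))^+$. By (1), it follows that $\sigma|x|\le\sum_CU_C+\sigma|\bar x|$. Substituting this in the last display completes the proof. □

Adding the two inequalities gives the bound in Theorem 3.

### 2.6. Message length and local running time

The numbers $\delta$, $b_{iC}^t$, and $p_i$ are multiples of $\gamma=2^{-O(\Lambda)}$ and are at most $5K$. The weight $W_i$ is a power of two whose exponent has $O(\Lambda)$ bits. So each message of Figure 1 fits in $O(1)$ words. This completes the proof of Theorem 3. □

Step 2 is a convex quadratic program in $(y_C,b_C)$ with rational data of length $2^{O(\Lambda)}$. Such programs can be solved exactly in polynomial time [22], and the same holds for the linear program defining $U_C$. The outputs are therefore rationals of length $2^{O(\Lambda)}$, and each can be rounded to a one-word floating-point number with relative error $\epsilon$.

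When hubs deliver the numbers $\bar y_j$ and $\pi_{iC}$, they round packing variables down and covering variables up. This preserves feasibility and changes each objective value by a factor $1\pm\epsilon$.

## 3. The distributed model

We use the network of [4]. There is one agent per column and one per row, and agents $i$ and $j$ are joined by a link when $a_{ij}>0$. Both endpoints know $a_{ij}$. Agents have distinct one-word identifiers and private random bits. Computation proceeds in synchronous rounds, in which an agent may send a message over any of its links or stay silent. The *communication* is the number of words sent, summed over all links and rounds. A broadcast is charged once for each link that it uses. Each agent must output its own variable.

In flow control, connection $j$ has a benefit per unit of rate and router $i$ has a capacity. The coefficient $a_{ij}$ is the reciprocal of their product if $j$ uses $i$, and zero otherwise [4].

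We need a version of the random-shift clustering of [18, 17] with integer shifts. We include its short proof.

**LEMMA 10.** *Let $r\ge1$ be an integer. In $O(r\Lambda)$ rounds, with $O(1)$ words per link, a network on at most $2^{\Lambda+1}$ agents can be partitioned into clusters, each spanned by a rooted tree of depth $O(r\Lambda)$. Except on an event of probability $2^{-c\Lambda}$, for any chosen constant $c$, the partition coincides with a random partition that has the following property. For all integers $\ell,k\ge1$, a given ball of radius $\ell$ meets more than $k$ clusters with probability at most $q_\ell^k$, where*

$$q_\ell=1-\Big(1-\frac1{2r}\Big)^{2\ell+1}\le\frac{2\ell+1}{2r}.$$

*Proof.* Each agent $u$ draws an integer $s_u\ge0$ with $\Pr[s_u\ge t]=(1-1/(2r))^t$. Agent $v$ joins the center $u$ that maximizes $s_u-\mathrm{dist}(u,v)$, with ties broken by identifier. Every agent on a shortest path from $u$ to $v$ then also joins $u$.

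The implementation caps the shifts at $D=O(r\Lambda)$, which changes none of them except with probability $2^{-c\Lambda}$. Agent $u$ starts a breadth-first wave in round $D-s_u$, and every agent forwards only the winning wave. This builds the trees, with depth at most $D$.

For the probability bound, use uncapped shifts. Let $v$ be the center of the ball and put $Z_u=s_u-\mathrm{dist}(u,v)$. If the cluster of $u$ meets the ball, then $Z_u$ is within $2\ell$ of the maximum. Condition on which agents have the $k$ largest values, and on all the other values. Let $z$ be the largest of the others. The top $k$ values are then independent, and each is conditioned only on being at least $z$ or at least $z+1$. By memorylessness, each is at most $z+2\ell$ with probability at most $q_\ell$. All $k$ of them must be at most $z+2\ell$ if the ball meets more than $k$ clusters. □

### 3.1. The distributed approximation algorithm

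Assume for now that the agents know $m$, $n$, and $N$, and can compute a global sum or maximum. Section 3.2 removes these assumptions. Transposing and taking $\sigma=-1$ if necessary, we arrange that the matrix has $d$ rows. Set

$$r=\Big\lceil\sqrt{d/(\epsilon N)}\Big\rceil\le2/\sqrt\epsilon .$$

Let $\delta$ be the power of two in $[\epsilon r,2\epsilon r)$. Then $\epsilon\le\delta\le1/2$. Let $K=\min\{2^\Lambda,c_1\Lambda\}$ for a large constant $c_1$. A *trial* consists of the following steps.

1. Partition the network by Lemma 10 with parameter $r$. The columns of a cluster form a group, and the root of its tree is the hub. Each row computes $k_i$ and $\nu_i$ from its neighbors.
2. Abandon the trial if some $k_i$ exceeds $K$, or if the sum of $k_i$ over the shared rows exceeds $120d/r$.
3. Each row picks one neighbor in each group that it meets as its contact, and tells all its neighbors whether it is shared. Each column sends its nonzero entries to the hub, together with the identifiers and status of their rows. Tree agents remember where each item came from, so that replies can be routed back.
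4. Run Figure 1. A shared row communicates with a hub through its contact and the tree.
5. The hubs deliver the rounded values $\bar y_j$ and $\pi_{iC}$.

**CLAIM 11.** *Apart from the global test in step 2, a trial takes $O(\Lambda^3/\epsilon)$ rounds and sends $O(\Lambda^3(N+\sqrt{Nd/\epsilon}))$ words. A trial that is not abandoned outputs feasible solutions to both programs. With probability at least $1/2$, the trial is not abandoned and both values are within a factor $1\pm O(\epsilon)$ of* OPT.

*Proof.* Steps 1, 3, and 5 move $O(N)$ words a distance $O(r\Lambda)$.

An iteration takes $O(r\Lambda)$ rounds. Because of step 2, it moves $O(d/r)$ words a distance $O(r\Lambda)$. There are $T=O(\Lambda^2/(\epsilon r))$ iterations. So the trial takes $O(\Lambda^3/\epsilon)$ rounds, and the number of words is

$$O\Big(\Lambda Nr+\frac{\Lambda^3d}{\epsilon r}\Big)=O\Big(\Lambda^3\big(N+\sqrt{Nd/\epsilon}\,\big)\Big).$$

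Feasibility follows from Theorem 3.

For the probability bound, consider the uncapped partition. We have $\Pr[k_i>k]\le q_1^k$, where $q_1\le\min\{3/(2r),7/8\}$. Hence

$$\mathbb E\big[k_i\mathbf 1_{k_i\ge2}\big]\le2q_1+\frac{q_1^2}{1-q_1}\le\frac{15}r .$$

If $j$ is a boundary column, then the ball of radius 2 around $j$ meets two clusters. The solution $y^*$ is fixed independently of the partition, so $\mathbb E[Y_\partial]\le5\,\mathrm{OPT}/(2r)$.

By Markov's inequality, the sum in step 2 exceeds $120d/r$ with probability at most $1/8$, and $Y_\partial>20\,\mathrm{OPT}/r$ with probability at most $1/8$. For large $c_1$, the probability that some $k_i$ exceeds $K$, or that the cap changes a shift, is at most $1/4$.

If none of these events occurs, Theorem 3 bounds the gap between the two values by $82\epsilon\,\mathrm{OPT}$. By weak duality, OPT lies between them. Rounding adds a factor $1\pm\epsilon$. □

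### 3.2. Reduction to programs of small radius

We now split the program into overlapping subprograms, in each of which global operations are cheap. This also raises the success probability.

Let $L=c_2\Lambda$ for a large integer constant $c_2$, and let $R=\lceil L/\epsilon\rceil$. Construct $L$ independent partitions by Lemma 10 with parameter $2R+1$. Call their clusters *regions*, counting clusters of different partitions separately. Each agent lies in exactly $L$ regions, and each region has a tree of depth $O(\Lambda^2/\epsilon)$.

For a region $Q$, let $\mathrm{dist}(v,Q^c)$ be the distance from $v$ to the nearest agent outside $Q$, or $\infty$ if there is none. Define

$$h_Q(v)=\min\big\{R,\ (\mathrm{dist}(v,Q^c)-1)^+\big\},\qquad H(v)=\sum_Qh_Q(v),\qquad\varphi_Q(v)=\frac{h_Q(v)}{H(v)},$$

with $\varphi_Q(v)=0$ when $h_Q(v)=0$. A breadth-first search from the borders of the regions computes these numbers in $O(R)$ rounds, with $O(L)$ words per link.

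If $h_Q(v)>0$, then $v$ and all its neighbors lie in $Q$. Along a link, $h_Q$ changes by at most 1. Each agent is in only $L$ regions, so $H$ changes by at most $L$ along a link.

By Lemma 10, a given ball of radius $R$ lies inside one cluster of an uncapped partition with probability at least $1/2$. So with high probability $H(v)\ge R\ge L/\epsilon$ for all $v$. We assume this from now on. In particular, $\sum_Q\varphi_Q(v)=1$.

We return to the original orientation of $A$. Each region defines two subprograms.

- The *packing subprogram* has the columns $j$ with $\varphi_Q(i)>0$ for all $i\in I_j$, together with their rows. It maximizes $|y|$ subject to $(Ay)_i\le\varphi_Q(i)$.
- The *covering subprogram* has the columns $j$ with $\varphi_Q(j)>0$, together with their rows. It minimizes $|x|$ subject to $(A^Tx)_j\ge\varphi_Q(j)$.

All agents of either subprogram lie in $Q$.

**LEMMA 12.** *The sum over all regions of feasible packing solutions is feasible for PRIMAL, and the sum of feasible covering solutions is feasible for DUAL. The packing optima sum to at least $\frac{1-\epsilon}{1+\epsilon}\mathrm{OPT}$. The covering optima sum to at most $\frac{1+\epsilon}{1-\epsilon}\mathrm{OPT}$.*

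*Proof.* Feasibility follows from $\sum_Q\varphi_Q=1$.

Let $y^*$ and $x^*$ be optimal for PRIMAL and DUAL. The vector with coordinates $y_j^*\min_{i\in I_j}\varphi_Q(i)$ is feasible for the packing subprogram of $Q$. For every $j$,

$$\sum_Q\min_{i\in I_j}\varphi_Q(i)\ge\sum_{Q\ni j}\frac{h_Q(j)-1}{H(j)+L}=\frac{H(j)-L}{H(j)+L}\ge\frac{1-\epsilon}{1+\epsilon}.$$

The vector with coordinates $x_i^*\max_{j\in J_i}\varphi_Q(j)$ is feasible for the covering subprogram of $Q$, and its $i$th coordinate vanishes unless $i\in Q$. For every $i$,

$$\sum_Q\max_{j\in J_i}\varphi_Q(j)\le\sum_{Q\ni i}\frac{h_Q(i)+1}{H(i)-L}=\frac{H(i)+L}{H(i)-L}\le\frac{1+\epsilon}{1-\epsilon}.\qquad\square$$

### 3.3. Total communication and number of rounds

*Proof of Theorem 1.* Construct the regions. Put each nonempty subprogram in standard form by dividing its constraints by their right-hand sides. Round the coefficients to one word with relative error $\epsilon$, upward in a packing subprogram and downward in a covering subprogram. A feasible solution of the rounded subprogram is feasible for the original one, and the optimum changes by a factor $1\pm O(\epsilon)$.

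The tree of a region supplies the global operations of section 3.1, including the dimensions and the number of nonzeros of each of its subprograms. Run $O(\Lambda)$ independent trials on each subprogram, in parallel and with the global value of $\Lambda$. Use the tree to compare the trials that were not abandoned, and keep the best solution. Floating-point sums with $O(\Lambda)$-bit mantissas make this comparison accurate to a factor $1\pm\epsilon$. Each agent outputs the sum of its values over the relevant subprograms.

There are $O(N\Lambda)$ subprograms. By Claim 11 and a union bound, with high probability each one is solved to within a factor $1\pm O(\epsilon)$. Lemma 12 then gives feasible $x$ and $y$ with $|x|\le(1+O(\epsilon))|y|$. The constants can be chosen to make the failure probability at most $\hat N^{-c}$. Running the algorithm with $\epsilon$ divided by a suitable constant gives the stated ratio.

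The regions and the operations on their trees take $O(\Lambda^2/\epsilon)$ rounds and $O(\Lambda^2N)$ words. All trials finish within a common deadline of $O(\Lambda^3/\epsilon)$ rounds.

Let subprogram $s$ have $N_s$ nonzeros and smaller dimension $d_s$. Every agent and every link belongs to at most $2L$ subprograms. Hence $\sum_sN_s\le2LN$ and $\sum_sd_s\le2Ld$. By Claim 11 and the Cauchy–Schwarz inequality, the trials send

$$O\Big(\Lambda^4\sum_s\big(N_s+\sqrt{N_sd_s/\epsilon}\,\big)\Big)=O\Big(\Lambda^5\big(N+\sqrt{Nd/\epsilon}\,\big)\Big)$$

words. Section 2.6 bounds the local computation. □

*Proof of Corollary 2.* Within one trial, a link carries traffic for a single hub, apart from $O(1)$ words per round for the partition and the setup. In one round that traffic consists of $O(1)$ words for each link incident to the hub's group. The cluster has radius $O(\Lambda/\sqrt\epsilon)$, so this is $O(B)$ words.

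A link takes part in $O(\Lambda^2)$ trials, and the operations on regions add $O(\Lambda^2)$ words per round. Replace each round by a fixed block of $O(\Lambda^2B)$ rounds, and send the words one at a time. □

The round bound in Theorem 1 cannot be improved by more than logarithmic factors. The following argument is folklore.

**FACT 13.** *An algorithm that finds a $(1+\epsilon)$ approximation to PRIMAL with probability greater than $1/2$ needs $\Omega(1/\epsilon)$ rounds, even with unbounded messages.*

*Proof.* Consider the constraints $y_j+y_{j+1}\le1$ for $1\le j<n$, and let $y_{\rm mid}$ be the middle variable.

For $n=4\ell+1$, the optimum is $2\ell+1$, and every feasible solution has $|y|\le2\ell+y_{\rm mid}$. For $n=4\ell+3$, the optimum is $2\ell+2$, and every feasible solution has $|y|\le2\ell+2-y_{\rm mid}$.

If $\epsilon<1/(4\ell+4)$, a $(1+\epsilon)$ approximation must have $y_{\rm mid}>1/2$ in the first program and $y_{\rm mid}<1/2$ in the second. With matching identifiers and the same $\hat N$, the middle agent has the same view of both programs for $\ell$ rounds. □

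## 4. Discussion

Approximating a positive LP requires $\Omega(1/\epsilon)$ rounds. We have shown that an average link nevertheless needs to carry only $\tilde O(1+\sqrt{d/(\epsilon N)})$ bits over the whole computation. We did not optimize the logarithmic factors, and the gain over $N/\epsilon$ appears only once $1/\epsilon$ exceeds a fixed power of $\log N$.

Three questions remain open. First, we prove no matching lower bound on communication. A natural route would be through two-party convex optimization at polynomial precision, a problem that goes back to Tsitsiklis and Luo [21]. Second, Corollary 2 combines short messages, few rounds, and our communication bound only on networks of limited growth. We do not know whether all three can be had on arbitrary networks. Third, randomness is used to keep an unknown optimal solution away from the cluster boundaries, and it would be interesting to achieve the same bound deterministically.
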